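# Belief-free dynamic Groves mechanisms in repeated allocation problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks when a dynamic Groves mechanism can remain truthful for a player who does not share the other players' forecasts of their own signals. We study repeated allocation problems in which each player is either served or not, receives and reports signals at one fixed rate when served and another when idle, and holds an arbitrary private prior over a convex domain of valuations that contains the constants in $[0,1]$. An outcome efficient mechanism with this property exists if and only if every group of competing players is either time-separable or a single-object multi-armed bandit. In all other cases, even arbitrarily small disagreements cannot be accommodated. On the full bandit domain, total transfers are almost surely unique up to entry fees: in each period, the losers receive the running minimum of the winner's Gittins index.

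Keywords: Groves mechanism, dynamic mechanism design, ex-post incentive compatibility, heterogeneous beliefs, Gittins index

## 1 Introduction

A player in a static Groves mechanism needs no beliefs about anybody else. Green and Laffont (1977) and Holmström (1979) have shown that, on rich domains, no other outcome efficient mechanism offers this. Cavallo (2008) and Yoon (2020) have extended the uniqueness result to dynamic Groves mechanisms, which include the team mechanism of Athey and Segal (2013) and the dynamic pivot mechanism of Bergemann and Välimäki (2010). The dynamic incentive property is weaker, however. Periodic ex-post incentive compatibility lets a player know the others' current types, but requires him to forecast their future with the transition kernels that they use. This remains so when the kernels are themselves private information, as in Bergemann and Bojko (2026). A bidder who thinks that a rival is too optimistic about a trial use of the object may well gain by lying.

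The purpose of this paper is to determine when some mechanism removes this dependence on beliefs. Yoon (2020) defines total valuations and transfers along each sequence of shocks and then averages them. His theorem determines the average transfer up to a distribution rule, which has no effect on incentives. The distribution rule does affect incentives once players disagree, because a player's report determines which of the others' shocks are observed. We ask whether it can be chosen so that truth-telling is optimal along every sequence of the others' shocks. We call such a mechanism *belief-free*.

In the next section, we describe a class of repeated allocation problems with convex domains of valuations, unrestricted private priors and fixed rates of learning. We construct a belief-free dynamic Groves mechanism for time-separable markets and for single-object bandit markets, with no restriction on the dimension of types. In Section 3, we show that these are the only cases in the class that admit an outcome efficient mechanism robust to even slight disagreement. A switching cost in the domain destroys existence. So does slower but positive learning while idle, and so does a second unit shared by three players who learn by using. We then prove that, on the full bandit domain, realized total transfers are unique up to entry fees. They are neither the team transfers nor the pivot transfers. The last section concludes.

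Our incentive requirement is essentially the other-ex-post incentive compatibility of Pavan, Segal and Toikka (2008), who obtain it for one-dimensional types under monotonicity conditions; see also Pavan *et al.* (2014) and Penta (2015). Efficient bandit auctions are due to Bapna and Weber (2005), Cavallo *et al.* (2006) and Bergemann and Välimäki (2010), whose equilibrium notions average over the others' future signals. Babaioff *et al.* (2014) require truthfulness for every realization of public signals, with a single fixed private value per player and a regret objective. To our knowledge, neither the characterization nor the uniqueness result below has appeared before. We borrow three ideas. The running minimum of the index is the prevailing charge of Weber (1992), and Kleinberg *et al.* (2016) apply a related device to auctions with search. Lemma 3 adapts the geometric argument of Jehiel *et al.* (2006, 2012). The first part of Theorem 3 uses Holmström's argument, applied to consistent deviations as in Yoon (2020).

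## 2 The Standing-Bid Mechanism

### 2.1. The environment

The players are $I=\{1,\ldots,n\}$, the periods are $t=0,1,\ldots$, and the discount factor is $\delta\in(0,1)$. An action $a^t\in A\subseteq\{0,1\}^n$ determines the set of players served in period $t$. We assume that singletons are feasible and that subsets of feasible sets are feasible. A minimal infeasible set is a *conflict*, and two members of a conflict are *rivals*. We assume that every player has a rival, since a player without one can be left to choose for himself. The connected components of the rivalry relation are the *markets*. An action is feasible if and only if its restriction to each market is feasible.

A *record* $p$ is a finite string of zeros and ones that lists when a player has been served. Let $|p|$ be its length and $\#p$ its number of ones, and write $pq$ for concatenation. A *valuation* is a bounded function $v$ on records, where $v(p)$ is the value of being served after $p$. Not being served yields zero. The total valuation of a path $y\in\{0,1\}^\infty$ is
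$$V(v,y)=\sum_{t=0}^\infty \delta^t y^t\, v(y^0\cdots y^{t-1}),$$
which is linear in $v$. Player $i$'s *domain* $\mathcal V_i$ is a convex set of valuations that contains the constants in $[0,1]$.

Player $i$ learns about his valuation only through a sequence of shocks $\omega_i=(\omega_i^1,\omega_i^2,\ldots)\in\Omega_i=[0,1]^\infty$. Under the law $P$, all shocks of all players are independent and uniform. Expectations and null sets refer to $P$ unless we indicate otherwise. At the end of a period, player $i$ privately observes his next $\lambda_i$ shocks if he was served and his next $\mu_i$ shocks if he was not. Here $\lambda_i\ge1$ and $\mu_i\ge0$ are known integers. After the record $p$, he has seen
$$c_i(p)=\lambda_i\,\#p+\mu_i\,(|p|-\#p)$$
shocks.

Player $i$'s private initial *type* is a map $\theta_i:\Omega_i\to\mathcal V_i$ such that $\theta_i(\omega_i)(p)$ is Borel in $\omega_i$ and bounded in $(\omega_i,p)$. It describes both his prior and the meaning of his signals. Let $\Theta_i$ be the set of all such maps, which is convex. His one-period valuation after $p$ is
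$$r_i(p)=E\bigl[\theta_i(\omega_i)(p)\mid \omega_i^1,\ldots,\omega_i^{c_i(p)}\bigr].$$
Such conditional expectations are integrals over the remaining shocks, and so are defined everywhere. If $y_i$ is his path and $z_i^t$ is the transfer from him in period $t$, his total payoff is $V(\theta_i(\omega_i),y_i)-\sum_t\delta^tz_i^t$. We abbreviate the first term as $V(\theta_i,y_i)$.

Player $i$'s *state* $\theta_i^t$ consists of his initial type, his record and his observed shocks. The states form a Markov decision process with private values and independent transitions.

### 2.2. The general mechanism and robustness

A *policy* chooses each action as a Borel function of the earlier actions and the shocks observed so far. It is *outcome efficient* at $\theta=(\theta_1,\ldots,\theta_n)$ if it maximizes $E\sum_jV(\theta_j,y_j)$.

In a *mechanism*, each player publicly reports his initial type, and afterwards reports each shock when he observes it. For every profile of initial reports, the mechanism specifies a policy and uniformly bounded transfers, all of which are Borel functions of the shocks reported so far. A strategy consists of an initial report and of shock reports that are Borel functions of what the player has seen. Let $y_i(\theta,\omega)$ and $Z_i(\theta,\omega)=\sum_t\delta^tz_i^t$ be player $i$'s path and total transfer under the reports $(\theta,\omega)$. A mechanism is outcome efficient if its policy is outcome efficient at every $\theta$.

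The following is Definition 1′ of Yoon (2020), written for this setting.

**Definition 1.** A *dynamic Groves mechanism* is an outcome efficient mechanism whose transfers satisfy
$$z_i^t=-\sum_{j\ne i}a_j^tr_j^t+\Phi_i(\theta_{-i}^t)-\delta E\bigl[\Phi_i(\theta_{-i}^{t+1})\mid\theta_{-i}^t,a^t\bigr]\tag{1}$$
along every sequence of reports, for some *distribution rule* $\Phi_i$. Here $r_j^t$ is $r_j$ evaluated at player $j$'s current record.

The team mechanism has $\Phi_i=0$. The pivot mechanism has $\Phi_i=W_{-i}$, the maximal expected welfare of the players other than $i$.

We now let player $i$ believe that $\omega_{-i}$ has some other law $R$, independently of $\omega_i$. We write $E_R$ for the expectation under $P_i\times R$.

**Definition 2.** Let $0<\varepsilon\le1$. A mechanism is *$\varepsilon$-robust* if truth-telling maximizes player $i$'s expected total payoff against truthful opponents, for every $i$, every $\theta$ and every belief $R=(1-\varepsilon)P_{-i}+\varepsilon Q$, where $Q$ is a probability measure on $\Omega_{-i}$. It is *belief-free* if it is $1$-robust, that is, if truth-telling is optimal for every realization of $\omega_{-i}$.

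Note that beliefs concern a rival's signals in the order in which he receives them. We do not ask for dominance against opponents whose lies react to the course of play.

Note also that a mechanism which asks for the whole state in every period induces one of ours, by confining reports to those consistent with earlier ones. This only removes deviations, so our impossibility and uniqueness results cover such mechanisms. Our existence result uses the present format, in which a player who has observed nothing new cannot revise his report.

### 2.3. The standing-bid mechanism

**Definition 3.** A market is *time-separable* if, for each member $i$, we have $\lambda_i=\mu_i$ and every $v\in\mathcal V_i$ depends on $p$ only through $|p|$. It is a *bandit market* if no two members can be served together and, for each member $i$, we have $\mu_i=0$ and every $v\in\mathcal V_i$ depends on $p$ only through $\#p$. The environment satisfies *Property B* if every market is of one of these two kinds.

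In both cases, valuations depend on the record only through $c_i(p)$, so values and information run on the same clock. We call $\mathcal V_i$ *full* if it consists of all such valuations. A Markov chain on a Borel space can be generated by uniform shocks. Hence a full domain in a bandit market includes every Markov arm with bounded rewards, whatever the dimension of its state.

We next define a *bid* $b_i(p)$ and an *option value* $S_i(p)$. In a time-separable market, let $b_i=r_i$ and $S_i=0$.

In a bandit market, drop the subscript $i$, let $r^k$ be the one-period valuation after $k$ uses, and let $E^k$ be the expectation given the shocks observed by then. For $m\in\mathbb R$, let $\{J^k(m)\}_{k\ge0}$ be the unique bounded solution of
$$J^k(m)=r^k-m+\delta E^k\bigl[\max\{J^{k+1}(m),0\}\bigr].\tag{2}$$
This is the value of renting the object at the price $m$ for at least one more period, with the right to stop at any later time. The *Gittins index* $g^k$ is the unique zero of $J^k$. Define
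$$b^k=\min\{g^0,\ldots,g^k\},\qquad S^k=J^k(b^k),$$
and put $b_i(p)=b^{\#p}$ and $S_i(p)=S^{\#p}$. We write $b_i^t$ and $S_i^t$ for their values at player $i$'s record in period $t$.

**Definition 4.** The *standing-bid mechanism* serves, in each period and each market, a feasible set of players with the largest sum of bids. Ties are broken by a fixed order on the feasible sets of that market. The transfers are
$$z_i^t=-\sum_{j\ne i}a_j^tb_j^t.$$

In a time-separable market, this is a static Groves mechanism repeated in every period. In a bandit market, the highest bidder uses the object unless his bid loses to zero, and the other players receive the accepted bid.

Call a random path $y(\omega_i)$ a *plan* for player $i$ if, for every $p$, the events that $y$ begins with $p0$ and with $p1$ are determined by his first $c_i(p)$ shocks. For fixed $\omega_{-i}$, every policy gives player $i$ a plan. So does every strategy of his against truthful opponents. The next two lemmas put Weber's (1992) argument in the form that we need.

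**Lemma 1.** *Assume Property B and fix $\theta_i$. The functions $b_i$ and $S_i$ are bounded and Borel, $S_i\ge0$, and $S_i$ vanishes at the empty record. If $S_i(p1)>0$, then $b_i(p1)=b_i(p)$. Moreover,*
$$S_i^t-\delta E\bigl[S_i^{t+1}\mid\theta_i^t,a^t\bigr]=a_i^t(r_i^t-b_i^t)+(1-\delta)(1-a_i^t)S_i^t,\tag{3}$$
*and every plan $y$ satisfies*
$$E\,V(\theta_i,y)=E\,V(b_i,y)-(1-\delta)\,E\sum_{t=0}^\infty\delta^t(1-y^t)S_i^t.\tag{4}$$

Proof: See the appendix. *Q.E.D.*

Let $G(\theta,\omega)$ be the maximum of $\sum_jV(b_j,y_j)$ over all sequences of feasible actions, with the bids evaluated at $(\theta,\omega)$.

**Lemma 2.** *Assume Property B. For every $(\theta,\omega)$, the actions of the standing-bid mechanism attain $G(\theta,\omega)$ and serve each player $j$ whenever $S_j^t>0$. A policy is outcome efficient if and only if it has these two properties almost surely.*

Proof: See the appendix. *Q.E.D.*

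Any state can be regarded as an initial type. Lemma 2 and its proof therefore contain the index theorem of Gittins and Jones (1974): an action in a bandit market is optimal if and only if it selects a highest index, where serving nobody has index zero.

**Theorem 1.** *Under Property B, the standing-bid mechanism is a belief-free dynamic Groves mechanism. Its distribution rule is $\Phi_i=\sum_{j\ne i}S_j$.*

Proof: By Lemma 2, the mechanism is outcome efficient and the last term of (3) always vanishes. Summing (3) over the players other than $i$ gives (1).

Fix $\theta$ and $\omega_{-i}$, and let player $i$ use any strategy. With expectations taken over $\omega_i$ only, his payoff is
$$E\Bigl[V(\theta_i,y_i)+\sum_{j\ne i}V(b_j,y_j)\Bigr]\le E\sum_{j}V(b_j,y_j)\le E\,G(\theta,\omega).$$
Here $b_i$ is computed from his true type and shocks, and the first inequality follows from (4). By Lemma 2, truth-telling turns both inequalities into equalities. *Q.E.D.*

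In a bandit market, the mechanism can be run as an auction in which each player names an opening bid and may lower it after each use. The auctioneer needs to know neither the priors nor $\delta$. The proof shows that lowering one's bid to the current index, whenever the index falls below it, is optimal against any fixed bounded nonincreasing sequences of rival bids. This remains true after one's own deviations. Indeed, a player who has just been served holds a winning bid, so his inability to raise it does not affect the allocation, and the proof applies with the current period as period 0.

## 3 The Existence and Uniqueness Results

In a *consistent deviation*, a player misreports his initial type and then reports his true shocks. Fix an $\varepsilon$-robust mechanism, a player $i$, a profile $\theta_{-i}$ and a belief $R$ allowed by Definition 2. Let $y_i(\theta_i)$ and $U_R(\theta_i)$ be the path and the expected payoff of type $\theta_i$ under truth-telling. Since consistent deviations are unprofitable,
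$$U_R(\theta_i')\ge U_R(\theta_i)+E_R\,V\bigl(\theta_i'-\theta_i,\;y_i(\theta_i)\bigr)\quad\text{for all }\theta_i,\theta_i'.\tag{5}$$
We will use only the beliefs $P_{-i}$ and
$$R_X=(1-\varepsilon)P_{-i}+\varepsilon P_{-i}(\,\cdot\mid X),$$
where $X\subseteq\Omega_{-i}$ has positive probability. These are absolutely continuous with respect to $P_{-i}$.

Consider a family of types $\theta_i+s_1d_1+s_2d_2\in\Theta_i$, where $d_1$ and $d_2$ are bounded random valuations depending on $\omega_i$, and $s$ ranges over $\Sigma=(-\rho,\rho)\times[0,\rho)$ for some $\rho>0$. Given two random paths $y^+(\omega)$ and $y^-(\omega)$, define
$$\Delta(s)=V(s_1d_1+s_2d_2,\,y^+)-V(s_1d_1+s_2d_2,\,y^-).$$

**Lemma 3.** *Let $\ell$ be a linear form on $\mathbb R^2$ with $\ell(1,0)>0$. Suppose that an $\varepsilon$-robust mechanism gives the type indexed by $s\in\Sigma$ the path $y^+$ almost surely if $\ell(s)>0$, and the path $y^-$ almost surely if $\ell(s)<0$. Then, for every $X\subseteq\Omega_{-i}$ of positive probability, the linear form $E[\Delta(s)\mid X]$ is a multiple of $\ell$.*

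Proof: See the appendix. *Q.E.D.*

Thus, news about the others may change how much is at stake for an indifferent player, but it may not change which of his types are indifferent. This restriction forces Property B.

**Theorem 2.** *In the environment of Section 2.1, the following are equivalent.*

*(i) There is a belief-free dynamic Groves mechanism.*

*(ii) For some $\varepsilon>0$, there is an outcome efficient and $\varepsilon$-robust mechanism.*

*(iii) Property B holds.*

Proof: Theorem 1 shows that (iii) implies (i), and (i) clearly implies (ii). Assume (ii). We apply Lemma 3 to profiles with two or three *active* players, relabeled as 1, 2 and 3, and we always perturb the type of player 1. A "value" means a constant valuation.

All valuations of the active players are understood to be multiplied by one small number $\eta>0$. They then belong to the domains, because $\eta(x+s_2v)$ is a convex combination of $0$, $1$ and $v$ when $x,s_2\ge0$ and $\eta(x+s_2)\le1$.

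When the active players lie in a conflict $K$, we give the other members of $K$ the known value 1. All remaining players have the known value 0. Omitting a player of value 1 for one period loses more than everything at stake for the active players, provided $\eta$ is small. Such players are therefore always served. By minimality of $K$, the only constraint on the active players is then that they cannot all be served together.

Recall that an outcome efficient policy almost surely takes, in every period, an action that is optimal in the Bellman equation. Steps 2 and 3 use the following consequence. Suppose that at $s=0$ every suboptimal action loses at least some $\gamma>0$. Suppose also that, along optimal play, the optimal allocation among the active players is unique except on one event in one period, where two choices are tied and lead to $y^+$ and $y^-$. The perturbation changes all continuation values by at most $\sup|s_1d_1+s_2d_2|/(1-\delta)$. For small $s$, an efficient policy thus takes only actions that are optimal at $s=0$. If the conditional mean of $\Delta(s)$ given the observed shocks is constant on the event of the tie, the choice there is made by the sign of $E\Delta(s)$. We call this situation a *single tie*.

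*Step 1. In each market, either $\lambda_i=\mu_i$ for all members or $\mu_i=0$ for all members.*

Let 1 and 2 be rivals with $\mu_2>0$. It suffices to show that $\lambda_1=\mu_1$. For then $\mu_1>0$, so the roles can be reversed and the conclusion spreads through the market.

Suppose that $\lambda_1\ne\mu_1$. Player 1's value is $3+s_1$ or $1+s_2$ with equal probabilities, and it is revealed by his shock number $\max\{\lambda_1,\mu_1\}$. Player 2's value is $4$ with probability $\pi$ and $l$ otherwise, where $1<l<2$ and
$$\frac{l-1}{1-\delta}<2-l.$$
It is revealed by his first shock, and hence is known in period 1 whatever the action.

Consider optimal play from period 1 at $s=0$. If player 2's value is 4, he is served forever. If it is $l$, player 1 is served until his value is known, and thereafter if and only if it is high. To see this, observe that leaving the uninformed player 1 idle loses at least $2-l$ at once, whereas expected continuation welfare always lies between $2/(1-\delta)$ and $(3+l)/(2(1-\delta))$. These comparisons are strict and persist for small $s$.

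In period 0, serving nobody is worse than serving player 2. Serving player 1 is strictly best when $\pi=0$, and serving player 2 is strictly best when $\pi=1$. Choose $\pi\in(0,1)$ so that they tie at $s=0$, and let $y^+$ and $y^-$ be the respective paths of player 1. The welfare difference for small $s$ is $\ell(s)=E\Delta(s)$.

If player 2's value is 4, then $(y^+,y^-)=(10^\infty,0^\infty)$. If it is $l$ and player 1's value is high, the pair is $(1^\infty,01^\infty)$. If both values are low, the pair is $(10^\infty,010^\infty)$ when $\lambda_1>\mu_1$, and $(1^T0^\infty,0^\infty)$ with $T=\lceil\mu_1/\lambda_1\rceil\ge2$ when $\lambda_1<\mu_1$. Conditional on the two values of player 2, the means of $\Delta(s)$ are therefore
$$\tfrac12(s_1+s_2)\qquad\text{and}\qquad\tfrac12(s_1+\kappa s_2),$$
where $\kappa=1-\delta$ or $\kappa=1+\delta+\cdots+\delta^{T-1}$. Since $\ell(1,0)=1/2$ and $\kappa\ne1$, this contradicts Lemma 3.

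*Step 2. If $\lambda_i=\mu_i$ throughout a market, its members' valuations depend only on $|p|$.*

Let 1 and 2 be rivals in this market. Fix $v\in\mathcal V_1$ and records $p$ and $q$. Player 1 has the known valuation $2+s_1+s_2v$. Put $m^{|p|}=2$. For every other $t$, put $m^t=1$ if the period-$t$ entry of $p1q0^\infty$ is one, and $m^t=3$ if it is zero.

Player 2's value is 0 or 4. If it is still unknown in period $t$, then at the end of that period it remains unknown with probability $1/4$, is revealed to be 4 with probability
$$\pi^t=\tfrac14\bigl(m^t-\tfrac14m^{t+1}\bigr)\in\bigl[\tfrac1{16},\tfrac{11}{16}\bigr],$$
and is revealed to be 0 otherwise. Since $m^t=4\pi^t+m^{t+1}/4$, his expected value in period $t$ is $m^t$ as long as nothing has been revealed.

At $s=0$, actions affect neither information nor future values, so the player with the higher expected value is served. There is a single tie, in period $|p|$, on the event that nothing has been revealed. Let $y^+$ serve player 1 there and let $y^-$ serve player 2. Then $\ell(s)=E\Delta(s)$ has $\ell(1,0)>0$.

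If the value 4 is revealed at the end of period $|p|$, the two paths are $p10^\infty$ and $p0^\infty$, so $\Delta(s)=\delta^{|p|}(s_1+s_2v(p))$. If it is revealed at the end of period $|p|+|q|$, the paths are $p1q0^\infty$ and $p0q0^\infty$, and the coefficient of $s_1$ is again $\delta^{|p|}$. Lemma 3 gives
$$V(v,p1q0^\infty)-V(v,p0q0^\infty)=\delta^{|p|}v(p).\tag{6}$$
Subtracting (6) for $q$ from (6) for $q1$ yields $v(p1q)=v(p0q)$. Hence $v$ depends only on the length of the record.

*Step 3. If $\mu_i=0$ throughout a market, its members' valuations depend only on $\#p$.*

We first construct types with prescribed indices $3>g^0>\cdots>g^N>0$. For $k<N$, if there has been no breakthrough yet, use number $k+1$ produces one with probability $\pi^k$. A breakthrough reveals that the value is 3. If $N$ uses pass without one, the value is $g^N$.

We choose the $\pi^k$ backwards. Suppose that the index after $k+1$ failures is $g^{k+1}$. The expected value $r^{k+1}$ at that point is at most $g^{k+1}$ by (2). After $k$ failures, (2) reads
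$$J^k(g^k)=(1-\pi^k)(r^{k+1}-g^k)+\pi^k\,\frac{3-g^k}{1-\delta}.$$
This is negative at $\pi^k=0$ and positive at $\pi^k=1$. Thus some $\pi^k\in(0,1)$ makes $g^k$ the index.

Now let 1 and 2 be rivals in the market, and fix $v\in\mathcal V_1$ and records $p$ and $q$. Attach numbers in $(2,3)$ to the entries of $p10q$. Let them decrease strictly, except that the two entries following $p$ receive the same number. Player 1's prescribed indices are the numbers attached to the ones, followed by 1. Player 2's are the numbers attached to the zeros, followed by 2. Let $F\subseteq\Omega_1$ be the event that player 1's shocks contain no breakthrough, and change his valuation on $F$ from $1$ to $1+s_1+s_2v$.

At $s=0$ there are finitely many payoff-relevant states, and the index theorem applies. A player who has a breakthrough keeps the object forever. In the absence of breakthroughs, player 1's path is $p10q0^\infty$ or $p01q0^\infty$. There is thus a single tie, in period $|p|$. Let $y^+$ serve player 1 first and let $y^-$ serve player 2 first.

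We have $\Delta(s)=0$ outside $F$. On $F$, if player 2's breakthrough comes at the tied use, the paths are $p10^\infty$ and $p0^\infty$, and
$$\Delta(s)=\delta^{|p|}\bigl(s_1+s_2v(p)\bigr).$$
If player 2 has no breakthrough, then on $F$
$$\Delta(s)=(1-\delta)\delta^{|p|}s_1+s_2\bigl[V(v,p10q0^\infty)-V(v,p01q0^\infty)\bigr].$$
In the remaining cases the coefficient of $s_1$ is $0$ or $(1-\delta)\delta^{|p|}$, so $\ell(s)=E\Delta(s)$ has $\ell(1,0)>0$. Lemma 3 gives
$$V(v,p10q0^\infty)-V(v,p01q0^\infty)=(1-\delta)\delta^{|p|}v(p).\tag{7}$$
With $q$ empty, (7) says that $v(p0)=v(p)$. Subtracting (7) for $q$ from (7) for $q1$ yields $v(p10q)=v(p01q)$. We can therefore move all zeros of a record to its end and delete them without changing $v$.

*Step 4. If $\mu_i=0$ throughout a market, no two of its members can be served together.*

Suppose first that the market contains a conflict with at least three members. Take three of them as active, so that any two can be served. Player 3 has the known value 3. Player 1's value is $4-\delta/2+s_1$ or $2+s_2$, and player 2's value is $h$ or $1$, where $h>16/(1-\delta)$. For each of them, the two values are equally likely and are revealed by the first use.

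By the choice of $h$, player 2 is served in period 0, and forever if his value is $h$. In that case players 1 and 3 compete for the remaining place. At $s=0$, the untried player 1 has the index $3+\delta/(4-2\delta)>3$. For small $s$, he is thus tried in period 1 if he has not been tried before, and he is retained if and only if his value is high. If player 2's value is 1, players 1 and 3 are served forever from period 1.

The only remaining choice is between $\{1,2\}$ and $\{2,3\}$ in period 0, which gives $y^+$ and $y^-$. The first choice adds $1-\delta$ to player 1's discounted use when both uncertain values are low, and adds $1$ otherwise, always at the expense of player 3. The welfare difference is
$$\tfrac12\bigl(1-\tfrac\delta2+s_1\bigr)+\tfrac{2-\delta}{4}(-1+s_2)=\tfrac12s_1+\tfrac{2-\delta}4s_2=\ell(s).$$
Conditional on player 2's value being 1, the mean of $\Delta(s)$ is $(s_1+s_2)/2$. This contradicts Lemma 3.

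Hence all conflicts in the market are pairs. Suppose that two members can be served together. Since the market is connected, it contains players 1, 2 and 3 such that $\{1,2\}$ is feasible while $\{1,3\}$ and $\{2,3\}$ are not. Give all other players the value 0. Player 1's value is $2+s_1$ or $1+s_2$, and player 2's value is $2$ or $1$. Again, the values are equally likely and are revealed by the first use. Player 3 has the known value $c\in(3,4)$ that solves
$$3-c+\frac{\delta(4-c)}{4(1-\delta)}=0.$$

Serving a proper subset of $\{1,2\}$ is worse than serving both, since values are positive and extra information can be ignored. Once tried, the pair is retained if and only if both values are high. Relative to serving player 3 forever, trying the pair in period $t$ gains $\delta^t\ell(s)$, where
$$\ell(s)=\tfrac12(s_1+s_2)+\frac{\delta}{4(1-\delta)}\,s_1.$$
The pair is thus tried at once if $\ell(s)>0$ and never if $\ell(s)<0$. Conditional on player 2's value being 1, we have $(y^+,y^-)=(10^\infty,0^\infty)$, and the mean of $\Delta(s)$ is $(s_1+s_2)/2$. This again contradicts Lemma 3.

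Steps 1 to 4 establish Property B. *Q.E.D.*

We turn to uniqueness. Given any mechanism in an environment with Property B, define
$$D_i(\theta,\omega)=Z_i(\theta,\omega)+\sum_{j\ne i}V\bigl(b_j,y_j(\theta,\omega)\bigr).$$
This is the amount by which player $i$'s realized total transfer exceeds the standing-bid transfer for the same actions. By the *full bandit domain* we mean the environment in which $I$ is one bandit market and every $\mathcal V_i$ is full.

**Theorem 3.** *Assume Property B, and consider an outcome efficient mechanism that is $\varepsilon$-robust for some $\varepsilon>0$. For each $i$, there is a function $\Psi_i(\theta_{-i},\omega_{-i})$ such that the following hold for every $\theta$.*

*(a) $E[D_i(\theta,\omega)\mid\omega_{-i}]=\Psi_i(\theta_{-i},\omega_{-i})$ almost surely.*

*(b) If $\mathcal V_i$ is full, then $D_i(\theta,\omega)=\Psi_i(\theta_{-i},\omega_{-i})$ almost surely.*

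*(c) On the full bandit domain, $\Psi_i$ can be taken independent of $\omega_{-i}$, so that almost surely*
$$Z_i(\theta,\omega)=\Psi_i(\theta_{-i})-\sum_{t=0}^\infty\delta^t\sum_{j\ne i}a_j^tb_j^t.$$

Proof: Fix $i$ and $\theta_{-i}$, and let $R$ be $P_{-i}$ or some $R_X$.

(a) Put $W_R(\theta_i)=E_R\,G(\theta,\omega)$. By (4), applied for each $\omega_{-i}$,
$$W_R(\theta_i')\ge E_R\Bigl[V\bigl(\theta_i',y_i(\theta_i)\bigr)+\sum_{j\ne i}V\bigl(b_j,y_j(\theta_i)\bigr)\Bigr].$$
Equality holds at $\theta_i'=\theta_i$ by Lemma 2 and absolute continuity. Hence $W_R$ satisfies (5) just as $U_R$ does, and $W_R-U_R=E_RD_i$.

Take two types $\theta_i$ and $\theta_i'$. For $x\in[0,1]$, put $\theta_i[x]=\theta_i+x(\theta_i'-\theta_i)$ and $f(x)=E_RV(\theta_i'-\theta_i,\,y_i(\theta_i[x]))$. For $x<x'$, inequality (5) gives
$$(x'-x)f(x)\le U_R(\theta_i[x'])-U_R(\theta_i[x])\le(x'-x)f(x').$$
So $f$ is monotone, and Riemann sums give $U_R(\theta_i')-U_R(\theta_i)=\int_0^1f(x)\,dx$. The same formula holds for $W_R$. Therefore $E_RD_i$ does not depend on $\theta_i$.

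Comparing $R_X$ with $P_{-i}$, we see that $E[D_i\mathbf 1_X]$ does not depend on $\theta_i$ for any $X$. This proves (a), with $\Psi_i$ defined as $E[D_i\mid\omega_{-i}]$ at the type $\theta_i=0$.

(b) Fix $\theta_i$. By Lemma 2 and Fubini's theorem, almost every $\bar\omega_i$ is such that the actions chosen at $(\theta,\bar\omega_i,\omega_{-i})$ attain $G(\theta,\bar\omega_i,\omega_{-i})$ for almost every $\omega_{-i}$. Fix such an $\bar\omega_i$. Let $\beta$ be the type who knows that his valuation is the bid function $b_i$ generated by $(\theta_i,\bar\omega_i)$. This type exists because $\mathcal V_i$ is full.

The bids of $\beta$ equal his valuation. This is immediate in a time-separable market. In a bandit market, it follows from (2), because the index of a known nonincreasing sequence is its current term. Hence, by (a), his truthful payoff is
$$E_R\bigl[G(\theta,\bar\omega_i,\omega_{-i})-\Psi_i(\theta_{-i},\omega_{-i})\bigr].$$
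If he instead reports the type $\theta_i$ and the shocks $\bar\omega_i$, he obtains
$$E_R\bigl[G(\theta,\bar\omega_i,\omega_{-i})-D_i(\theta,\bar\omega_i,\omega_{-i})\bigr].$$
Robustness implies that $E_R[D_i(\theta,\bar\omega_i,\omega_{-i})-\Psi_i]\ge0$. By (a), this quantity integrates to zero over $\bar\omega_i$, so it vanishes for almost every $\bar\omega_i$.

Comparing $R_X$ with $P_{-i}$ once more, we find that $D_i-\Psi_i$ integrates to zero over every measurable rectangle in $\Omega_i\times\Omega_{-i}$. It is therefore zero almost surely.

(c) Let player $i$ have a known positive value that exceeds the bounds on the types in $\theta_{-i}$. He is then almost surely served in every period. As long as this happens, no other player reports any shock. Thus both this event and the transfers on it depend on $\omega_i$ alone, and $D_i=Z_i$ on it. By (a), $\Psi_i(\theta_{-i},\cdot)$ is almost surely constant. *Q.E.D.*

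Conversely, adding an entry fee $\Psi_i(\theta_{-i})$ to the standing-bid mechanism leaves it belief-free. With the fee $W_{-i}(\theta_{-i})$, each player's expected payoff under $P$ at the outset is his marginal contribution, as in the pivot mechanism. The realized transfers, however, cannot resemble those of an ordinary auction.

**Corollary 1.** *On the full bandit domain, no outcome efficient and $\varepsilon$-robust mechanism gives a zero total transfer to every player who is never served.*

Proof: Let player 2's value be 1 or 0 with equal probabilities, revealed by his first use. By (2), his opening bid is $g=1/(2-\delta)$. It stays at $g$ after good news and falls to 0 after bad news. Give all other players the known value $-1$, so that they are almost surely never served. By Theorem 3(c), $Z_1$ equals $\Psi_1-g/(1-\delta)$ after good news and $\Psi_1-g$ after bad news. These cannot both be zero. *Q.E.D.*

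We close with an example that shows how the distribution rule affects incentives.

**Example 1.** Two players share one object. Player 2 is as in the preceding proof, and player 1 has a known value $x\in(0,1)$. It is efficient to let player 2 try the object if $x<g$, and to serve player 1 forever if $x>g$. Suppose that player 1 assigns probability $\pi$ to good news for player 2.

If player 1 yields, the team mechanism pays him $1/2$ at once and 1 per period after good news. The pivot mechanism charges him $1/2$ per period for keeping the object from the untried player 2, and nothing otherwise. His gain from yielding, multiplied by $1-\delta$, is as follows.

| Mechanism | Gain from yielding |
|---|---|
| Team | $(1-\delta)(\tfrac12-x)+\delta\pi(1-x)$ |
| Pivot | $\tfrac12-x+\delta(1-\pi)x$ |
| Standing-bid | $(1-\delta+\delta\pi)(g-x)$ |

The three expressions coincide at $\pi=1/2$, as payoff equivalence requires. For any $\pi>1/2$, some types above $g$ want to yield in the team mechanism, and some types below $g$ want to keep the object in the pivot mechanism. Hence neither is $\varepsilon$-robust for any $\varepsilon>0$. In the standing-bid mechanism, $\pi$ changes the size of the gain but never its sign.

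## 4 Conclusion

We have characterized the repeated allocation problems, with convex domains containing the constants in $[0,1]$, unrestricted private priors and fixed learning rates, in which outcome efficiency survives disagreement about other players' signals. Every market must be time-separable or a single-object bandit market. In these cases a dynamic Groves mechanism is belief-free, and on the full bandit domain its total transfers are almost surely unique up to entry fees.

The necessity proof uses the richness of the priors, so narrower parametric families may admit other belief-free mechanisms. We have also assumed that a player cares only about whether he is served. Divisible allocations and externalities remain for future research.

## Appendix

**Proof of Lemma 1:** All claims other than (4) are immediate in a time-separable market. Consider a bandit market, and let $|r^k|\le C$.

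For fixed $m$, the right side of (2) is a contraction of modulus $\delta$ on the uniformly bounded Borel sequences adapted to the observed shocks. So $J^k(m)$ is well defined. Iterating the contraction from zero gives, for $m<m'$,
$$m'-m\le J^k(m)-J^k(m')\le\frac{m'-m}{1-\delta},$$
as well as $J^k(C)\le0\le J^k(-C)$. Hence $J^k$ is continuous and strictly decreasing, with a unique zero $g^k\in[-C,C]$. The zero is Borel because $\{g^k>m\}=\{J^k(m)>0\}$. It follows that $b^k$ and $S^k$ are bounded and Borel, that $S^k\ge0$, and that $S^0=0$.

If $g^{k+1}\ge b^k$, then $b^{k+1}=b^k$ and $J^{k+1}(b^k)=S^{k+1}\ge0$. If $g^{k+1}<b^k$, then $J^{k+1}(b^k)<0$ and $S^{k+1}=0$. Thus $S^{k+1}>0$ implies $b^{k+1}=b^k$, and in both cases $\max\{J^{k+1}(b^k),0\}=S^{k+1}$. Setting $m=b^k$ in (2) gives
$$S^k=r^k-b^k+\delta E^kS^{k+1}.$$
This is (3) for a player who is served. For a player who is not served, $S_i^{t+1}=S_i^t$, which is the other case of (3).

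Finally, let $y$ be a plan in either kind of market. The events that $y$ begins with $p0$ or $p1$ depend only on the first $c_i(p)$ shocks. Conditioning on these shocks for each $p$, we obtain $EV(\theta_i,y)=EV(r_i,y)$ and, from (3),
$$E\bigl[S_i^t-\delta S_i^{t+1}\bigr]=E\bigl[y^t(r_i^t-b_i^t)+(1-\delta)(1-y^t)S_i^t\bigr].$$
Multiply by $\delta^t$ and sum over $t$. The left side telescopes to $S_i^0=0$, which proves (4). *Q.E.D.*

**Proof of Lemma 2:** The maximization that defines $G$ separates across markets. In a time-separable market, bids do not depend on past actions, so maximizing in each period attains the maximum.

In a bandit market, regard serving nobody as serving a fictitious player whose bids are all zero. Each player's successive bids form a nonincreasing list. The mechanism therefore accepts, in each period, a largest entry among all entries not yet accepted. Hence its accepted bids $x^0,x^1,\ldots$ maximize every partial sum $x^0+\cdots+x^T$ over all sequences of actions. Since
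$$\sum_{t=0}^\infty\delta^tx^t=(1-\delta)\sum_{T=0}^\infty\delta^T(x^0+\cdots+x^T),$$
they attain the maximum. Any other sequence that attains it must also maximize every partial sum, including the first.

Suppose that $S_j^t>0$. Then player $j$ is in a bandit market and has been served before. Let $u<t$ be the last period in which he was served. By Lemma 1, that use did not change his bid, and no other bid in the market changed either. The fixed tie-breaking order thus selects him again in period $u+1$. By the choice of $u$, we have $u+1=t$, so he is served in period $t$.

For an arbitrary policy, apply (4) to each player $j$ for each $\omega_{-j}$ and integrate. Expected welfare equals
$$E\sum_jV(b_j,y_j)-(1-\delta)\,E\sum_j\sum_{t=0}^\infty\delta^t(1-y_j^t)S_j^t.$$
This is at most $E\,G$, with equality if and only if the two stated properties hold almost surely. The standing-bid mechanism has both properties, so $E\,G$ is the maximal welfare. *Q.E.D.*

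**Proof of Lemma 3:** Let $R$ be $P_{-i}$ or $R_X$, and take $s,s'\in\Sigma$ with $\ell(s)>0>\ell(s')$. Adding the two instances of (5) for the corresponding types gives $E_R\Delta(s-s')\ge0$.

Since $\ell(1,0)>0$, there is $u\in\Sigma$ with $u_2>0$ and $\ell(u)=0$. By varying the first coordinate, each of $u$ and $0$ can be approached within $\Sigma$ from either side of the line $\ell=0$. Passing to the limit gives $E_R\Delta(u)\ge0$ and $E_R\Delta(-u)\ge0$. Thus $E_R\Delta(u)=0$ for both beliefs.

Now $E_{R_X}\Delta(u)=(1-\varepsilon)E\Delta(u)+\varepsilon E[\Delta(u)\mid X]$, so $E[\Delta(u)\mid X]=0$. Since $u$ spans the kernel of $\ell$, the result follows. *Q.E.D.*
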